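# Faster Differentially Private Bilevel Optimization via Noise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel empirical risk minimization under $(\epsilon,\delta)$ differential privacy, with a nonconvex upper level of dimension $d_x$ and a strongly convex lower level of dimension $d_y$. Given $n$ samples, our main algorithm reaches hypergradient norm $\widetilde O((\sqrt{d_x}/\epsilon n)^{4/7})$ for every $d_y$. It is first-order and runs in polynomial time. This improves the first-order rate $(\sqrt{d_x}/\epsilon n)^{1/2}+(\sqrt{d_y}/\epsilon n)^{1/3}$ of Kornowski and the second-order rate $(\sqrt{d_x}/\epsilon n)^{1/2}$ of Lowy and Liu. The algorithm feeds its own privacy noise back into a secret perturbation of the problem, which makes the privacy loss grow more slowly than under composition. We also obtain the rate $(\sqrt{d_x+d_y}/\epsilon n)^{2/3}$, and improve the best known bounds for computationally unbounded algorithms.

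## 1 Introduction

In bilevel optimization, the objective is evaluated at the solution of a second optimization problem:

$$\min_{x\in\mathcal X}\ F_S(x):=f_S(x,y_S^*(x)),\qquad y_S^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g_S(x,y),\tag{BO}$$

where $\mathcal X\subseteq\mathbb R^{d_x}$. In hyperparameter tuning, meta-learning and data reweighting, both levels are averages over a dataset $S=(\xi_1,\dots,\xi_n)\in\Xi^n$:

$$f_S=\frac1n\sum_{i=1}^n f(\cdot\,;\xi_i),\qquad g_S=\frac1n\sum_{i=1}^n g(\cdot\,;\xi_i).\tag{ERM}$$

We ask how small a differentially private (DP) algorithm can make the hypergradient $\nabla F_S$.

Kornowski (2024) gave the first guarantee in the central model. His first-order method solves the lower-level problems privately and achieves
$$\widetilde O\Big(\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2}+\Big(\frac{\sqrt{d_y}}{\epsilon n}\Big)^{1/3}\Big).$$
Lowy and Liu (2025) removed the second term with a second-order method. With no restriction on running time, their overall bound is
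$$\widetilde O\Big(\min\Big\{\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{1/2},\ \frac{\sqrt{d_x}}{(\epsilon n)^{3/4}},\ \frac{d_x}{\epsilon n}\Big\}\Big),\tag{1}$$
which is, to our knowledge, the state of the art.

For single-level problems, variance reduction improves the exponent $1/2$. Both papers raise the question of using it for (BO). The difficulty is that differences of hypergradients at nearby points can be as sensitive to the data as the hypergradients themselves (Section 3).

### 1.1 Our contributions

All our results allow constraints on $x$. In this summary, the regularity parameters and the initial gap are treated as constants.

- **A faster rate for every lower-level dimension (Theorem 4.1).** Our main result is a polynomial-time first-order DP algorithm with
$$\|\nabla F_S(x_{\rm out})\|=\widetilde O\Big(\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/7}\Big).$$

- **Variance reduction (Theorem 5.1).** A second first-order algorithm achieves $\widetilde O((\sqrt{d_x+d_y}/\epsilon n)^{2/3})$. When $d_y=O(d_x)$, this matches the best known polynomial-time single-level rate. If $f$ and $g$ have one more Lipschitz derivative, $d_y$ can be dropped from the bound.

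- **Unbounded computation (Theorem 6.1).** When a minimizer lies in a known bounded region, we improve (1) to
$$\widetilde O\Big(\min\Big\{\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/7},\ \frac{d_x^{4/7}}{(\epsilon n)^{6/7}},\ \frac{d_x^{5/6}}{\epsilon n}\Big\}\Big).$$

### 1.2 Related work

Ghadimi and Wang (2018) analyzed bilevel methods based on inverse Hessians. Fully first-order methods were developed by Kwon et al. (2023), among others. Section 5 uses the three-variable formulation of Dagréou et al. (2022), with finite differences replacing Hessian-vector products as in Yang et al. (2023).

For single-level DP problems, Arora et al. (2023) and Tran and Cutkosky (2022) obtained the rate $(\sqrt d/\epsilon n)^{2/3}$. The former also proved a lower bound of order $\sqrt d/\epsilon n$. Lowy et al. (2024) introduced the exponential-mechanism warm start that we use in Section 6. The exponent $2/3$ is also known for nonconvex-strongly-concave minimax problems (Zhang et al., 2025; Xu et al., 2026). In that special case, the hypergradient has no inverse-Hessian term.

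The closest works to ours are Kornowski (2024) and Lowy and Liu (2025). From the latter we take the idea of solving the lower level non-privately and never releasing its solution. Chen and Wang (2024) study bilevel problems in the local model.

Our mechanism draws on several older ideas. Linear perturbations of an objective go back to Chaudhuri et al. (2011). Correlated noise is well established in private learning (Kairouz et al., 2021), with correlations fixed in advance; ours depend on the data. Hardt and Rothblum (2010) bound privacy loss through the progress of a public online learner; our learner is secret. We analyze it with the potential argument for least-mean-squares updates (Cesa-Bianchi et al., 1996).

## 2 Preliminaries

**Notation and terminology.** Norms are Euclidean or operator norms. We write $\mathbb B(x,R)$ for a closed ball, $\Pi$ for projection, and $\partial$ for a Jacobian. A function is $L$-smooth if its gradient is $L$-Lipschitz. The notation $\widetilde O$ hides polylogarithmic factors, including those in $1/\delta$ and $1/\gamma$, where $\gamma$ is the failure probability. Throughout, $\epsilon\in(0,1]$ and $\delta,\gamma\in(0,1/2]$. A first-order algorithm queries only values and gradients of the sample losses.

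**Differential privacy.** Datasets $S,S'\in\Xi^n$ are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in U]\le e^\epsilon\Pr[\mathcal A(S')\in U]+\delta$ for all neighbors and all events $U$. Appendix A collects the privacy facts we need.

**Gradient mapping.** Let $L=\Theta(\ell\kappa^3)$ be the smoothness bound for $F_S$ given by Lemma 4.3, with $\ell,\kappa$ defined below. Like Kornowski (2024), we measure stationarity by
$$\mathcal G_S(x):=2L\Big(x-\Pi_{\mathcal X}\big(x-\tfrac1{2L}\nabla F_S(x)\big)\Big).$$
This equals $\nabla F_S(x)$ when $\mathcal X=\mathbb R^{d_x}$, and its norm never exceeds $\|\nabla F_S(x)\|$.

### 2.1 Setting

**Assumption 2.1.** The set $\mathcal X$ is closed and convex, and $F_S(x_0)-\inf_{\mathcal X}F_S\le\Delta_F$ for a given $x_0\in\mathcal X$. For every $\xi\in\Xi$:

1. $f(\cdot\,;\xi)$ is $\ell$-Lipschitz and $\ell$-smooth.
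2. $g(\cdot\,;\xi)$ is $\ell$-smooth and has an $\ell$-Lipschitz Hessian.
3. $g(x,\cdot\,;\xi)$ is $\mu$-strongly convex for $x\in\mathcal X$.
4. $\|\nabla_yg(\cdot\,;\xi)\|\le\ell$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ contains a given point $y_0$ and all lower-level solutions.

We set $\kappa=\ell/\mu\geq1$.

**Remark 2.2.** Kornowski states some of these conditions for the averages $f_S,g_S$. Privacy concerns all datasets, and imposing the conditions on every dataset is equivalent to imposing them per sample: take $S=(\xi,\dots,\xi)$. Lowy and Liu also use the per-sample form. Our privacy proofs do not use the validity of the bound $\Delta_F$.

Dividing $f$ and $g$ by $\ell$ leaves $y_S^*$ unchanged and divides $F_S$ and $\mathcal G_S$ by $\ell$. **Outside the theorem statements we therefore take $\ell=1$.**

## 3 Warm up: Hypergradient differences can be sensitive

For an average of smooth losses, $\nabla F_S(x)-\nabla F_S(x')$ has sensitivity $O(\|x-x'\|/n)$. Private variance reduction relies on this bound, which fails for (BO).

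**Example 3.1.** Let $g(x,y;\xi)=\frac12(y-\xi)^2$ with $\xi\in[0,1]$. Let $f(x,y)=\varphi(x+y)$, where $\varphi'(t)=\min\{\max\{t,0\},1\}$. For $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$, we have $F_S(x)=\varphi(x)$ and $F_{S'}(x)=\varphi(x+1/n)$. Hence
$$F_S'(0)-F_S'(-1/n)=0,\qquad F_{S'}'(0)-F_{S'}'(-1/n)=1/n.$$
A step of length $1/n$ has sensitivity $1/n$ rather than $O(1/n^2)$.

The example also suggests a remedy. Replacing $S$ by $S'$ has the same effect as adding a small linear term to the lower-level objective. We call such a term a *tilt*. If the algorithm keeps a secret random tilt, an observer cannot tell whether a small change in the answers came from the data or from the tilt.

## 4 Noise-feedback algorithm for DP bilevel ERM

Our main result is the following.

**Theorem 4.1.** Under Assumption 2.1, Algorithm 1 with the parameters of Section 7.3 is $(\epsilon,\delta)$-DP. With probability at least $1-\gamma$, it makes polynomially many first-order queries and returns $x_{\rm out}$ with
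$$\|\mathcal G_S(x_{\rm out})\|=\widetilde O\Big(A_1\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/7}+A_2\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/5}\Big),$$
where $A_1=\Delta_F^{2/7}\ell^{5/7}\kappa^{31/7}$ and $A_2=\ell\kappa^{31/5}$.

To describe the algorithm, let $\mathcal X^+=\{x:\operatorname{dist}(x,\mathcal X)<1/(2\kappa)\}$. For $x\in\mathcal X^+$ and a tilt $\theta=(a,b)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, define
$$y_S(x,b)=\arg\min_y\{g_S(x,y)-\langle b,y\rangle\},\qquad \Phi_S(x,\theta)=\frac{f_S(x,y_S(x,b))+\langle a,x\rangle}{L}.$$
Write $h_S=\Phi_S(\cdot,0)=F_S/L$. For a unit vector $u$ and a radius $r$, let
$$q_S(\theta;x,u)=\frac{\Phi_S(x+ru,\theta)-\Phi_S(x-ru,\theta)}{2r}.$$

The outer update $\mathrm{Step}(x,\tilde g,\lambda)$ computes $p=\Pi_{\mathcal X}(x-\tilde g/2)$. If $\|p-x\|\le2r$, it halts the algorithm with output $x$. Otherwise it returns $x+\lambda(p-x)/\|p-x\|$.

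> **Algorithm 1: DP bilevel optimization with noise feedback**
>
> **Input:** $x_0$, radius $r$, iteration budget $T$, epoch length $K$, number of directions $m$, noise level $\sigma$, gain $\eta$, precision $\zeta$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $K$ divides $t$, start a new epoch by setting $\theta\leftarrow0$.
> 2. For $j=1,\dots,m$:
>    - Draw $u_j$ uniformly from the unit sphere of $\mathbb R^{d_x}$, and draw $\nu_j\sim\mathcal N(0,\sigma^2)$.
>    - Deterministically compute $\hat q_j$ and $J_j$ within $\zeta$ of $q_S(\theta;x_t,u_j)$ and $\nabla_\theta q_S(\theta;x_t,u_j)$.
>    - Set $o_j=\hat q_j+\nu_j$ and $\theta\leftarrow\theta+\eta\nu_jJ_j$.
> 3. Set $\tilde g_t=\frac{d_x}{m}\sum_jo_ju_j$ and $x_{t+1}=\mathrm{Step}(x_t,\tilde g_t,r)$.
>
> **Output:** $x_T$, if no step has halted.

**Remark 4.2.** Function values enter only through the difference of $f_S$ at two nearby points. A Riemann sum of gradients can replace this difference at polynomial cost, so gradient queries alone suffice.

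### 4.1 Analysis overview

We state the main steps here and prove them in Section 7. The first lemma extends the observation of Section 3: replacing a sample can be undone exactly by a small, slowly varying tilt.

**Lemma 4.3.** There are $L=\Theta(\kappa^3)$ and $s=\Theta(\kappa^4/n)$, with $L\ge5\kappa^3$ and $s\geq1/n$, such that the following hold for all neighbors $S,S'$. Let $\mathcal D=\mathcal X^+\times\mathbb B(0,1)$.

- (i) $\Phi_S$ is $1$-smooth on $\mathcal X^+\times\mathbb R^{d_x+d_y}$, and $\|\nabla h_S\|\le1/\kappa$ on $\mathcal X$.
- (ii) $\|\nabla_\theta\Phi_{S'}-\nabla_\theta\Phi_S\|\le s$ on $\mathcal D$.
- (iii) There is an $s$-Lipschitz map $c$ on $\mathcal D$, with $\|c\|\le s$, such that
$$\nabla_x\Phi_{S'}(x,\theta+c(x,\theta))=\nabla_x\Phi_S(x,\theta).$$
Here $\nabla_x$ acts on the first argument only.
- (iv) $\Phi_S$ and $\nabla_\theta\Phi_S$ can be computed deterministically to accuracy $\zeta\leq1$ with $O(n\kappa\log(\kappa(2+\|\theta\|)/\zeta))$ first-order queries.

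We prove privacy for the whole transcript of pairs $(u,o)$. Since $\nu=o-\hat q$, the transcript and the dataset together determine the secret tilt. We can therefore *replay* a transcript generated from $S$ using a neighbor $S'$. Index the queries consecutively by $k$, mark replayed quantities with primes, and let $D_k=\hat q_k'-\hat q_k$. The privacy loss is controlled by $\sum_kD_k^2/\sigma^2$.

The replay infers the noise value $\nu_k-D_k$, so its update contains the extra term $-\eta D_kJ_k'$. This is a gradient step on $D_k^2/2$. The replay thus learns a tilt that makes $S'$ imitate $S$, and Lemma 4.3(iii) guarantees that such a tilt exists.

**Proposition 4.4.** With probability at least $1-\delta/2$ under $S$, every epoch satisfies $\sum_kD_k^2\le9s^2/\eta$.

The feedback also leaves the gradient estimates accurate. Each update multiplies a bounded vector by a scalar Gaussian, so the size of the tilt does not depend on $d_y$.

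**Lemma 4.5.** With probability at least $1-\gamma$, we have $\|\theta\|\le r$ throughout and $\|\tilde g_t-\nabla h_S(x_t)\|\le3r$ for all $t$.

**Lemma 4.6.** Suppose $\|\tilde g-\nabla h_S(x)\|\le3r$ and $0<\lambda\le r$. If $\mathrm{Step}(x,\tilde g,\lambda)$ halts, then $\|\mathcal G_S(x)\|\le7Lr$. Otherwise it decreases $h_S$ by at least $\lambda r/2$.

With our choice of $\eta$, Proposition 4.4 says that an epoch of $K$ gradient estimates costs as much privacy as about $\sqrt K$ independent ones. An epoch can last $K\approx1/r$ steps before $c$ changes appreciably. The $T\approx r^{-2}$ steps thus cost as much as $r^{-3/2}$ independent estimates. The resulting condition $r\gtrsim r^{-3/4}\sqrt{d_x}/\epsilon n$ gives the exponent $4/7$.

## 5 Variance-reduced algorithm for DP bilevel ERM

When $d_y$ is moderate, we can afford to release the lower-level variables. This avoids the obstruction in Example 3.1.

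**Theorem 5.1.** Under Assumption 2.1, there is a polynomial-time first-order $(\epsilon,\delta)$-DP algorithm such that, with probability at least $1-\gamma$,
$$\|\mathcal G_S(x_{\rm out})\|=\mathrm{poly}(\kappa)\cdot\widetilde O\Big(\Delta_F^{1/3}\ell^{2/3}\Big(\frac{\sqrt{\bar d}}{\epsilon n}\Big)^{2/3}+\ell\,\frac{\sqrt{\bar d}}{\epsilon n}\Big),\qquad\bar d=d_x+d_y.$$
If every $\nabla^2f(\cdot\,;\xi)$ and $\nabla^3g(\cdot\,;\xi)$ also exists and is $\ell$-Lipschitz, the same holds with $\bar d=d_x$.

For $w=(x,y,v)$ in $\mathcal W=\mathcal X\times\mathbb B(y_0,\kappa)\times\mathbb B(0,\kappa)$, define
$$V_S(w)=(V^x,V^y,V^v)=\big(\nabla_xf_S-\nabla^2_{xy}g_S\,v,\ \ \nabla_yg_S,\ \ \nabla^2_{yy}g_S\,v-\nabla_yf_S\big).$$
Unlike $\nabla F_S$, this is an average of per-sample Lipschitz maps. We estimate it with the following version of the private SPIDER estimator (Fang et al., 2018; Arora et al., 2023).

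**Lemma 5.2.** Let $V_S$ be an $\mathbb R^{d'}$-valued map that can be evaluated deterministically to any accuracy. Suppose $V_S-V_{S'}$ is bounded by $s'$ and $s'$-Lipschitz for all neighbors. There is an $(\epsilon,\delta)$-DP mechanism that answers adaptive queries $w_0,\dots,w_Q$ satisfying $\|w_k-w_{k-1}\|\le\rho$ and, with probability at least $1-\gamma$, achieves
$$\max_k\|\widetilde V_k-V_S(w_k)\|=\widetilde O\big(s'\sqrt{d'(1+Q\rho)}/\epsilon\big).$$

> **Algorithm 2: Variance-reduced DP bilevel optimization**
>
> 1. Let $v_S^*(x)=([\nabla^2_{yy}g_S]^{-1}\nabla_yf_S)(x,y_S^*(x))$. With half the privacy budget, release $y_S^*(x_0)$ and $v_S^*(x_0)$ by two Gaussian mechanisms. Project to obtain $w_0=(x_0,\hat y_0,\hat v_0)\in\mathcal W$.
> 2. With the other half, for $k=0,\dots,Q$, obtain $\widetilde V_k$ at $w_k=(x_k,\hat y_k,\hat v_k)$ from Lemma 5.2 and set
> $$x_{k+1}=\mathrm{Step}(x_k,\widetilde V_k^x/L,r/\kappa),$$
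> $$\hat y_{k+1}=\Pi_{\mathbb B(y_0,\kappa)}(\hat y_k-\widetilde V_k^y),\qquad\hat v_{k+1}=\Pi_{\mathbb B(0,\kappa)}(\hat v_k-\widetilde V_k^v).$$
> If $k=Q$ or $\|w_{k+1}-w_k\|>\rho$, halt and output $x_k$.

## 6 Faster rates with unbounded computation

Tilts also improve the exponential mechanism. In this section and its proofs, $\ell$, $\kappa$ and $D$ are treated as constants.

**Theorem 6.1.** Suppose Assumption 2.1 holds and $F_S$ has a minimizer over $\mathcal X$ within a known distance $D$ of $x_0$. There is an $(\epsilon,\delta)$-DP algorithm such that, with probability at least $1-\gamma$,
$$\|\mathcal G_S(x_{\rm out})\|=\widetilde O\Big(\min\Big\{\Big(\frac{\sqrt{d_x}}{\epsilon n}\Big)^{4/7},\ \frac{d_x^{4/7}}{(\epsilon n)^{6/7}},\ \frac{d_x^{5/6}}{\epsilon n}\Big\}\Big).$$

On a ball of radius $R$, the usual exponential mechanism has error $\widetilde O(d_xR/\epsilon n)$. A random tilt reduces the factor $d_x$ to $\sqrt{d_x}$, up to higher-order terms.

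**Lemma 6.2.** Let $x\in\mathcal X$, $R\le1$, $\epsilon_0\le1$ and $\chi_0=1/(\epsilon_0n)$. Let $P$ be a public $\widetilde O(1)$-Lipschitz function. There is an $(\epsilon_0,\delta_0)$-DP algorithm that, with probability at least $1-\gamma_0$, minimizes $h_S+P$ over $\mathcal X\cap\mathbb B(x,R)$ up to error
$$\widetilde O\big(\chi_0\sqrt{d_x}R+\chi_0d_xR^2+\chi_0^2d_x^{3/2}\big).$$

## 7 Proofs

Throughout this section, $d=d_x$ and $\Delta=\Delta_F/L$.

### 7.1 Proof of Lemma 4.3

Since the Hessian is $1$-Lipschitz, $H_S:=\nabla^2_{yy}g_S\succeq I/(2\kappa)$ on $\mathcal X^+\times\mathbb R^{d_y}$. On this convex set, $H_S^{-1}$ is bounded by $2\kappa$ and is $4\kappa^2$-Lipschitz.

Let $Y_S(x,b)=(x,y_S(x,b))$. The implicit function theorem gives
$$\partial y_S=\big(H_S^{-1}[-\nabla^2_{yx}g_S,\ I]\big)\circ Y_S.$$
Thus $Y_S$ is $O(\kappa)$-Lipschitz, with an $O(\kappa^3)$-Lipschitz Jacobian. The chain rule then yields:

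$(*)$ If a map and its Jacobian are both $\lambda$-Lipschitz, its composition with $Y_S$ is $O(\lambda\kappa)$-Lipschitz and has an $O(\lambda\kappa^3)$-Lipschitz Jacobian.

**Part (i).** By $(*)$, $\phi_S:=f_S\circ Y_S$ is $O(\kappa)$-Lipschitz and $O(\kappa^3)$-smooth. This proves (i) when $L$ is a large enough multiple of $\kappa^3$. We also record that
$$v_S:=\nabla_b\phi_S=(H_S^{-1}\nabla_yf_S)\circ Y_S,\qquad\nabla_\theta\Phi_S=(x,v_S)/L.$$

**Part (iii).** Define
$$\beta=(\nabla_yg_{S'}-\nabla_yg_S)\circ Y_S,\qquad\psi=(f_{S'}-f_S)\circ Y_S.$$
By $(*)$ with $\lambda=2/n$, both maps are $O(\kappa/n)$-Lipschitz and have $O(\kappa^3/n)$-Lipschitz Jacobians. Assumption 2.1(4) gives $\|\beta(x,0)\|\le2/n$ on $\mathcal X$. Hence $\|\beta\|=O(\kappa/n)$ on $\mathcal D$.

Since $\nabla_yg_{S'}(Y_S(x,b))=b+\beta(x,b)$, we have $y_{S'}(x,b+\beta(x,b))=y_S(x,b)$. Consequently,
$$\phi_{S'}(x,b+\beta(x,b))=\phi_S(x,b)+\psi(x,b).$$
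Put $v'=v_{S'}(x,b+\beta)=(H_{S'}^{-1}\nabla_yf_{S'})\circ Y_S$. This map is bounded by $2\kappa$ and is $O(\kappa^3)$-Lipschitz. Differentiating the last display in $x$ and in $b$ gives
$$\nabla_x\phi_{S'}(x,b+\beta)+(\partial_x\beta)^\top v'=\nabla_x\phi_S+\nabla_x\psi,\tag{2}$$
$$v'+(\partial_b\beta)^\top v'=v_S+\nabla_b\psi.\tag{3}$$
By (2), the map
$$c=\big((\partial_x\beta)^\top v'-\nabla_x\psi,\ \beta\big)$$
satisfies the identity in (iii). By the bounds above, it has norm $O(\kappa^2/n)$ and Lipschitz constant $O(\kappa^4/n)$ on $\mathcal D$.

**Part (ii).** Equation (3) gives $\|v'-v_S\|=O(\kappa^2/n)$. Smoothness of $\phi_{S'}$ gives $\|v'-v_{S'}(x,b)\|=O(\kappa^3\|\beta\|)$. Therefore
$$\|v_{S'}-v_S\|=O(\kappa^4/n)\quad\text{on }\mathcal D,\tag{4}$$
which implies (ii).

**Part (iv).** Gradient descent from $y_0$ computes $y_S(x,b)$ at a linear rate, since the condition number is at most $2\kappa$. With $e=\nabla_yf_S(Y_S(x,b))$, we have $v_S=(\partial_by_S)e$, so
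$$\Big\|v_S-\frac{y_S(x,b+\lambda e)-y_S(x,b)}{\lambda}\Big\|=O(\kappa^3\lambda).$$
Take $\lambda$ to be a small multiple of $\zeta/\kappa^3$, and solve both lower-level problems to accuracy a small multiple of $\lambda\zeta$. ∎

### 7.2 Proof of Lemma 4.6

The projection inequality gives $\langle\tilde g,p-x\rangle\le-2\|p-x\|^2$. For any $0<\lambda\le\|p-x\|$, the point $x^+=x+\lambda(p-x)/\|p-x\|$ lies in $\mathcal X$. By smoothness,
$$h_S(x^+)\le h_S(x)-\lambda\big(2\|p-x\|-\|\tilde g-\nabla h_S(x)\|\big)+\lambda^2/2.\tag{5}$$
If $\|p-x\|>2r$, the decrease is at least $\lambda r-\lambda^2/2\ge\lambda r/2$. Otherwise, nonexpansiveness of the projection gives
$$\|\mathcal G_S(x)\|/L\le2\|p-x\|+\|\tilde g-\nabla h_S(x)\|\le7r.\qquad∎$$

### 7.3 Parameters and proof of Lemma 4.5

Choose sufficiently large absolute constants $C_0,C_1,C_2$, in that order. Set
$$\iota=C_2\log\frac{nd(2+\Delta)}{\delta\gamma},\qquad\tau=\frac{s\sqrt{d\iota^3}}{\epsilon},\qquad r=C_1\big(\Delta^{2/7}\tau^{4/7}+\tau^{4/5}\big).$$
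If $r\ge1/(4\kappa\iota)$, we take $T=0$, so the algorithm outputs $x_0$. Otherwise, set
$$T=\Big\lfloor\frac{2\Delta}{r^2}\Big\rfloor+1,\qquad K=\Big\lfloor\frac1r\Big\rfloor,\qquad m=\Big\lceil\frac{512d^2\iota}{r^2}\Big\rceil,$$
$$\sigma=\frac{r\sqrt m}{2d\iota},\qquad\eta=\frac{2d}{C_0m\sqrt K},\qquad\zeta=\frac{s^2}{r}.$$
This subsection and the next concern the second case.

There are at most $N=\lceil T/K\rceil$ epochs, each with at most $M=Km$ queries. Substitution gives $\eta\le1/8$ and
$$\eta\sigma\iota\sqrt M=\frac r{C_0},\qquad\eta M=\frac{2d\sqrt K}{C_0},\qquad\eta\sigma^2=\frac{r^2}{2C_0d\iota^2\sqrt K}.\tag{6}$$
Since $N\le1+(T-1)/K$ and $1/(2r)\le K\le1/r$, our choice of $r$ ensures
$$\frac{N\sqrt K\,\tau^2}{r^2}\le\frac{3\Delta\tau^2}{r^{7/2}}+\frac{\tau^2}{r^{5/2}}\le\frac1{144C_0}.\tag{7}$$
In particular, $\sqrt K\,ds^2\le r^2/144$. It follows that $s\le r$, $\zeta\le s/r\le1$ and $d\zeta\le r/4$.

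Below we exclude $O(NM)$ events, each of probability at most $2e^{-\iota}$. Since $r\ge1/n$, the number $NM$ is bounded by a polynomial in $n,d,\Delta,\iota$. For large $C_2$, the total excluded probability is therefore at most $\min\{\gamma,\delta/2\}$. After the algorithm halts, all martingale increments are taken to be zero.

**The tilt stays small.** First exclude the events $|\nu_k|>\sigma\sqrt{2\iota}$. Whenever we apply Lemma B.1, we replace $\nu_k$ by $\nu_k\mathbf 1\{|\nu_k|\le\sigma\sqrt{2\iota}\}$. This variable is still conditionally centered, by symmetry, and equals $\nu_k$ outside the excluded events.

Lemma 4.3(i) gives $\|\nabla_\theta q_S\|\le1$ everywhere, so $\|J_k\|\le2$. By Lemma B.1 and (6), throughout each epoch,
$$\|\theta_k\|\le2\eta\sigma\sqrt{2\iota}\sqrt{2M\iota}=4r/C_0\le r.\tag{8}$$

**The gradient estimate is accurate.** We split the error of $\tilde g_t$ into four parts.

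- *Bias.* By Lemma B.2, the conditional mean of $d\,q_S(\theta_k;x_t,u_k)u_k$ is the average of $\nabla_x\Phi_S(\cdot,\theta_k)$ over $\mathbb B(x_t,r)$. When $\|\theta_k\|\le r$, this is within $\sqrt2r$ of $\nabla h_S(x_t)$.
- *Sampling.* When $\|\theta_k\|\le r$, we have $|q_S|\le1+2r\le2$, so the centered terms have norm at most $4d$. Apply Lemma B.1 to these terms multiplied by $\mathbf 1\{\|\theta_k\|\le r\}$. Their average has norm at most $4d\sqrt{2\iota/m}\le r/4$.
- *Noise.* Lemma B.1 gives $\|\frac dm\sum_j\nu_ju_j\|\le2d\sigma\iota/\sqrt m=r$.
- *Numerical error.* This contributes at most $d\zeta\le r/4$.

The total is at most $(\sqrt2+3/2)r<3r$. ∎

### 7.4 Proof of Proposition 4.4

Fix neighbors $S,S'$ and an epoch, and number its queries from $k=0$. The true and replayed tilts start at zero and satisfy
$$\theta_{k+1}=\theta_k+\eta\nu_kJ_k,\qquad\theta'_{k+1}=\theta'_k+\eta(\nu_k-D_k)J_k'.$$
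The outer iterates depend only on the transcript, so the two runs share them. The tilts $\theta_k,\theta_k'$ are determined before $u_k$ is drawn. The quantities $J_k,J_k',D_k$ are determined before $\nu_k$ is drawn.

Let $c_k=c(x,0)$, where $x$ is the outer iterate at query $k$. After the last query of the epoch, keep $c_k$ unchanged. Since $x$ moves by $r$ at most $K$ times,
$$\|c_k\|\le s,\qquad\sum_k\|c_{k+1}-c_k\|\le Krs\le s.\tag{9}$$
Define
$$z_k=\theta_k'-\theta_k-c_k,\qquad\tilde z_k=z_k-\eta D_kJ_k',\qquad e_k=D_k-\langle J_k',z_k\rangle.$$
Then $\|z_0\|\le s$ and
$$z_{k+1}=\tilde z_k+\eta\nu_k(J_k'-J_k)-(c_{k+1}-c_k).\tag{10}$$
Call $k$ *good* if $\|\theta_k\|\le r$ and $\|z_k\|\le3s$. We suppress the arguments $x,u_k$ of $q$.

**Step 1: The feedback directions are close.** By Lemma 4.3(i), $q_{S'}$ is $(1/r)$-smooth in $\theta$. By part (ii), $\|\nabla q_{S'}(\theta_k)-\nabla q_S(\theta_k)\|\le s/r$ for good $k$. Good $k$ also satisfy $\|\theta_k'-\theta_k\|\le4s$, so
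$$\|J_k'-J_k\|\le4s/r+s/r+2\zeta\le7s/r.\tag{11}$$

**Step 2: The residuals $e_k$ are small.** Write
$$q_{S'}(\theta_k')-q_S(\theta_k)=\big[q_{S'}(\theta_k')-q_{S'}(\theta_k'-z_k)\big]+\big[q_{S'}(\theta_k+c_k)-q_S(\theta_k)\big].$$
The first bracket is within $\|z_k\|^2/(2r)$ of $\langle\nabla q_{S'}(\theta_k'),z_k\rangle$.

The second bracket equals $[\Psi(x+ru_k)-\Psi(x-ru_k)]/(2r)$, where
$$\Psi=\Phi_{S'}(\cdot,\theta_k+c_k)-\Phi_S(\cdot,\theta_k).$$
For good $k$ and $x'\in\mathbb B(x,r)$, Lemma 4.3(iii) and (i) give
$$\|\nabla\Psi(x')\|=\big\|\nabla_x\Phi_{S'}(x',\theta_k+c(x,0))-\nabla_x\Phi_{S'}(x',\theta_k+c(x',\theta_k))\big\|\le2rs.$$
Conditionally on the past, the second bracket is thus an odd, $2rs$-Lipschitz function of $u_k$. By Lemma B.2, it is $O(rs\sqrt{\iota/d})$ outside an event of probability $2e^{-\iota}$, which we exclude.

Numerical errors add at most $2\zeta+3s\zeta=O(s^2/r)$. So for good $k$,
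$$|e_k|=O\big(s^2/r+rs\sqrt{\iota/d}\big).$$
Using (6), (7) and $\sqrt Kr^2\iota\le r\iota\le1$, we get
$$\eta\sum_{k\text{ good}}e_k^2=O\Big(\frac{s^2}{C_0}\Big)\Big(\frac{\sqrt K\,ds^2}{r^2}+\sqrt Kr^2\iota\Big)=O\Big(\frac{s^2}{C_0}\Big).\tag{12}$$
The constants hidden here and below do not depend on $C_0$.

**Step 3: Each discrepancy reduces the potential.** We have $\langle J_k',z_k\rangle=D_k-e_k$, $\|J_k'\|\le2$ and $\eta\le1/8$. Together with $2D_ke_k\le D_k^2/2+2e_k^2$, these give
$$\|\tilde z_k\|^2\le\|z_k\|^2-2\eta D_k(D_k-e_k)+4\eta^2D_k^2\le\|z_k\|^2-\eta D_k^2+2\eta e_k^2.\tag{13}$$
For large $C_0$, (12) and (13) imply $\|\tilde z_k\|\le4s$ for good $k$.

Now apply $\|z\|^2\le\|z+w\|^2+2\|z\|\|w\|$ with $z=z_{k+1}$ and $w=c_{k+1}-c_k$. By (10) and (13),
$$\|z_{k+1}\|^2+\eta D_k^2\le\|z_k\|^2+2\eta e_k^2+X_k+W_k+2\|z_{k+1}\|\|c_{k+1}-c_k\|,\tag{14}$$
where
$$X_k=2\eta\nu_k\langle\tilde z_k,J_k'-J_k\rangle,\qquad W_k=\eta^2\nu_k^2\|J_k'-J_k\|^2.$$

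**Step 4: The noise terms are small.** By (11) and (6),
$$\sum_{k\text{ good}}W_k\le98M\eta^2\sigma^2\iota s^2/r^2\le98s^2/C_0^2.$$
Let $\bar X_k$ be $X_k$ multiplied by the indicators of the events $|\nu_k|\le\sigma\sqrt{2\iota}$ and $|\langle\tilde z_k,J_k'-J_k\rangle|\le28s^2/r$. The second event is determined before $\nu_k$ is drawn, so the $\bar X_k$ are bounded martingale differences. By Lemma B.1, after excluding one more event, all their partial sums are at most
$$\frac{56\eta\sigma\sqrt{2\iota}\,s^2}{r}\sqrt{2M\iota}=\frac{112s^2}{C_0}.$$
Outside the excluded events, $\bar X_k=X_k$ for every good $k$, by (11) and $\|\tilde z_k\|\le4s$.

**Step 5: Induction.** Work outside all excluded events, so that (8) holds. Index $0$ is good. Suppose all indices below $k$ are good, and sum (14) over them. For large $C_0$, the terms involving $e_i,X_i,W_i$ total at most $2s^2$. By (9),
$$\|z_k\|^2+\eta\sum_{i<k}D_i^2\le3s^2+2s\max\{3s,\|z_k\|\}.$$
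If $\|z_k\|>3s$, this gives $(\|z_k\|-3s)(\|z_k\|+s)\le0$, a contradiction. Hence $k$ is good and the right side equals $9s^2$. Taking $k$ to be the number of queries in the epoch proves the proposition. ∎

### 7.5 Proof of Theorem 4.1

If $r\ge1/(4\kappa\iota)$, the output $x_0$ is independent of the data, and $\|\mathcal G_S(x_0)\|\le L/\kappa\le4\iota Lr$.

Otherwise, Proposition 4.4, (6) and (7) show that with probability at least $1-\delta/2$, the whole run satisfies
$$\sum_k\frac{D_k^2}{\sigma^2}\le\frac{9Ns^2}{\eta\sigma^2}=\frac{18C_0N\sqrt K\,\tau^2}{r^2}\cdot\frac{\epsilon^2}{\iota}\le\frac{\epsilon^2}{8\iota}.$$
By Lemma A.1 the transcript is $(\epsilon,\delta)$-DP. The output is a function of the transcript, so it is private too.

On the event of Lemma 4.5, Lemma 4.6 shows that every move decreases $h_S$ by at least $r^2/2$. Since $T>2\Delta/r^2$, the algorithm halts, and its output satisfies $\|\mathcal G_S(x_{\rm out})\|\le7Lr$. By Lemma 4.3(iv), it makes $\widetilde O(n\kappa Tm)$ queries, which is polynomial because $r\ge1/n$.

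In both cases the error is $\widetilde O(Lr)$. Substituting $L=\Theta(\ell\kappa^3)$, $s=\Theta(\kappa^4/n)$ and $\Delta=\Delta_F/L$ gives the stated bound. ∎

### 7.6 Proofs of Lemma 5.2 and Theorem 5.1

*Proof of Lemma 5.2.* Let $\widehat V$ be an evaluation of $V_S$ to accuracy $s'\min\{\rho,1\}$. When $\lceil1/\rho\rceil$ divides $k$, release $\widetilde V_k=\widehat V(w_k)+\mathcal N(0,\sigma^2I)$. Otherwise, release
$$\widetilde V_k=\widetilde V_{k-1}+\widehat V(w_k)-\widehat V(w_{k-1})+\mathcal N(0,\rho\sigma^2I).$$
There are at most $1+Q\rho$ releases of the first kind, each with sensitivity $3s'$. There are at most $Q$ of the second kind, each with sensitivity $5s'\rho$. The sum in Lemma A.1 is thus at most $34s'^2(1+Q\rho)/\sigma^2$. So $\sigma=\widetilde O(s'\sqrt{1+Q\rho}/\epsilon)$ suffices for privacy.

The differences telescope, so $\widetilde V_k-\widehat V(w_k)$ is a centered Gaussian with covariance at most $2\sigma^2I$. A union bound over $k$ gives the accuracy claim. ∎

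*Proof of Theorem 5.1.* On $\mathcal W$, each per-sample summand of $V_S$ is bounded by $O(\kappa)$ and is $O(\kappa)$-Lipschitz. Its Hessian-vector products are within $O(\lambda\kappa^2)$ of $[\nabla g(x,y+\lambda v;\xi)-\nabla g(x,y;\xi)]/\lambda$. Hence Lemma 5.2 applies with $s'=O(\kappa/n)$, using only gradients.

The two initial releases have sensitivities $2\kappa/n$ and $O(\kappa^4/n)$, by strong convexity and by (4) respectively. The halting rule enforces the conditions on $Q$ and $\rho$, so Algorithm 2 is private by composition.

Take $\rho=4Lr$ and $Q=\lfloor2\kappa\Delta/r^2\rfloor$, so that $Q\rho\le8\kappa\Delta_F/r$. With $\bar\tau=\sqrt{d_x+d_y}/(\epsilon n)$, choose
$$r=\widetilde\Theta\big(\kappa\Delta_F^{1/3}\bar\tau^{2/3}+\kappa\bar\tau\big)$$
with a sufficiently large logarithmic factor. Then, with probability at least $1-\gamma$, all errors in Lemma 5.2 are at most $r$, and the following holds at $k=0$:
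$$\|\hat y_k-y_S^*(x_k)\|\le2\kappa r,\qquad\|\hat v_k-v_S^*(x_k)\|\le2Lr.\tag{15}$$

To propagate (15), we use these facts:

- The point $(x,y_S^*(x),v_S^*(x))$ lies in $\mathcal W$, and $V_S$ equals $(\nabla F_S(x),0,0)$ there.
- The maps $y_S^*$ and $v_S^*$ are $\kappa$-Lipschitz and $L$-Lipschitz, respectively.
- The maps $y\mapsto y-V^y$ and $v\mapsto v-V^v$ are $(1-1/\kappa)$-contractions.
- Both $V^x$ and $V^v$ are $2\kappa$-Lipschitz in $y$ and $1$-Lipschitz in $v$.

Since $x$ moves by $r/\kappa$ and $L\ge5\kappa^3$, they give
$$\|\hat y_{k+1}-y_S^*(x_{k+1})\|\le(1-1/\kappa)2\kappa r+r+r=2\kappa r,$$
$$\|\hat v_{k+1}-v_S^*(x_{k+1})\|\le(1-1/\kappa)2Lr+4\kappa^2r+r+Lr/\kappa\le2Lr.$$
So (15) holds throughout. Consequently, both $\|\widetilde V_k^x-\nabla F_S(x_k)\|$ and $\|\widetilde V_k^v\|$ are at most $r+4\kappa^2r+2Lr\le3Lr$, and $\|\widetilde V_k^y\|\le(2\kappa+1)r$. In particular, no step exceeds $\rho$. By Lemma 4.6, Step halts after at most $Q$ moves, with $\|\mathcal G_S(x_{\rm out})\|\le7Lr$. This proves the first claim.

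For the second claim, note that
$$\nabla\phi_S=\big(\nabla_xf_S-\nabla^2_{xy}g_SH_S^{-1}\nabla_yf_S,\ H_S^{-1}\nabla_yf_S\big)\circ Y_S.$$
Under the extra hypothesis, each factor in parentheses is bounded and has a bounded, Lipschitz derivative, with $\mathrm{poly}(\kappa)$ constants. Hence $\nabla^2\Phi_S$ is $\mathrm{poly}(\kappa)$-Lipschitz for every $S$. Lemma 4.3(iii) gives
$$\nabla h_S(x)-\nabla h_{S'}(x)=\int_0^1\nabla^2_{x\theta}\Phi_{S'}(x,\lambda c(x,0))\,c(x,0)\,d\lambda.$$
This difference is therefore bounded and Lipschitz with constant $\mathrm{poly}(\kappa)/n$.

We can evaluate $\nabla h_S=V^x(x,y_S^*,v_S^*)/L$ to any accuracy from gradients, as above. Apply Lemma 5.2 directly to $\nabla h_S$, with $d'=d_x$, $\rho=r$ and $Q=\lfloor2\Delta/r^2\rfloor$, and iterate Step with $\lambda=r$. The estimation errors are at most $r$ for
$$r=\mathrm{poly}(\kappa)\cdot\widetilde\Theta\big(\Delta^{1/3}(\sqrt{d_x}/\epsilon n)^{2/3}+\sqrt{d_x}/\epsilon n\big).$$
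Lemma 4.6 completes the proof. ∎

### 7.7 Proofs of Lemma 6.2 and Theorem 6.1

*Proof of Lemma 6.2.* Let $\mathcal Z$ be an $n^{-2}$-net of $\mathcal X\cap\mathbb B(x,R)$ with $|\mathcal Z|\le(3n^2)^d$. Draw a secret $\omega\sim\mathcal N(0,\sigma^2I_{d_x+d_y})$. Here $\sigma=\widetilde O(s/\epsilon_0)$ is the noise level of the $(\epsilon_0/2,\delta_0/4)$-DP Gaussian mechanism with sensitivity $s$. Define
$$B_S(z)=\nabla_\theta\Phi_S(z,0)-\nabla_\theta\Phi_S(x,0),$$
$$A_S(z,\omega)=h_S(z)-h_S(x)+P(z)+\langle B_S(z),\omega\rangle.$$
Output $z\in\mathcal Z$ with probability $\pi_S(z\mid\omega)\propto\exp(-\epsilon_0A_S(z,\omega)/(4\Gamma))$, where
$$\Gamma=s^2+sR^2+2s\sigma\sqrt{2\log(4|\mathcal Z|/\delta_0)}.$$

For privacy, fix a neighbor $S'$ and put $c=c(x,0)$. Lemma 4.3 gives three estimates:

- By (i), $h_{S'}(z)-h_{S'}(x)+\langle B_{S'}(z),c\rangle$ is within $s^2$ of $\Phi_{S'}(z,c)-\Phi_{S'}(x,c)$.
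- By (i) and (iii), $\Phi_{S'}(\cdot,c)-h_S$ is $sR$-Lipschitz on $\mathcal X\cap\mathbb B(x,R)$. So $\Phi_{S'}(z,c)-\Phi_{S'}(x,c)$ is within $sR^2$ of $h_S(z)-h_S(x)$.
- By (ii), $\|B_{S'}-B_S\|\le2s$. Except with probability $\delta_0/2$, the last term of $\Gamma$ therefore bounds $|\langle B_{S'}(z)-B_S(z),\omega\rangle|$ for all $z\in\mathcal Z$.

Outside that event, $|A_{S'}(z,\omega+c)-A_S(z,\omega)|\le\Gamma$ on $\mathcal Z$. Thus, for $U\subseteq\mathcal Z$,
$$\mathbb E\,\pi_S(U\mid\omega)\le e^{\epsilon_0/2}\,\mathbb E\,\pi_{S'}(U\mid\omega+c)+\delta_0/2\le e^{\epsilon_0}\,\mathbb E\,\pi_{S'}(U\mid\omega)+\delta_0.$$

For accuracy, $\|B_S(z)\|\le R$ implies $\max_{\mathcal Z}|\langle B_S(z),\omega\rangle|=\widetilde O(R\sigma\sqrt d)$ with high probability. The exponential mechanism adds error $\widetilde O(d\Gamma/\epsilon_0)$, and the net adds $\widetilde O(n^{-2})$. These terms sum to the stated bound. ∎

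*Proof of Theorem 6.1.* Put $\chi=1/(\epsilon n)$. We may assume $\sqrt d\chi\le1$, since otherwise $x_0$ satisfies the bound. The privacy budget and failure probability are split equally among the constantly many stages below. The first term of the minimum follows from Theorem 4.1, since the initial gap is $O(D)$.

**Warm start.** By Lemma 4.3(i) and (iii), $\|\nabla h_S-\nabla h_{S'}\|\le s$. So $h_S(\cdot)-h_S(x_0)$ has sensitivity $sD$ on $\mathcal X\cap\mathbb B(x_0,D)$. The exponential mechanism on a $\chi$-net of this set returns a point with gap $\widetilde O(d\chi)$.

Starting Theorem 4.1 from that point gives error $\widetilde O(d^{4/7}\chi^{6/7}+d^{2/5}\chi^{4/5})$. If $d^{11/6}\chi\ge1$, the first summand dominates and is at most $d^{5/6}\chi$, which proves the theorem. Assume from now on that $d^{11/6}\chi<1$. Then $d^{5/6}\chi$ is the smallest of the three terms.

**Local search.** Let $R=d^{-1/2}$ and $Q=\lceil d^{2/3}\rceil$. From the warm start, apply Lemma 6.2 $Q$ times with $P=0$, centering each ball at the previous output. Advanced composition allows $\chi_0=\widetilde O(d^{1/3}\chi)$. Each call then has error
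$$\widetilde O(d^{1/3}\chi+d^{13/6}\chi^2)=\widetilde O(d^{1/3}\chi).$$

Define $\mathrm{gap}(x)=h_S(x)-\min_{\mathcal X\cap\mathbb B(x,R)}h_S$. A call centered at $x$ decreases $h_S$ by at least $\mathrm{gap}(x)$ minus its error. By telescoping, the average gap of the $Q$ centers is $\widetilde O(d\chi/Q+d^{1/3}\chi)=\widetilde O(d^{1/3}\chi)$. The gap has sensitivity $sR$, so the exponential mechanism selects a center $x^{(0)}$ with
$$\mathrm{gap}(x^{(0)})\le\alpha R/4,\qquad\alpha=\widetilde\Theta(d^{5/6}\chi).$$
We take the logarithmic factor in $\alpha$ sufficiently large.

**Refinement.** We use recursive regularization (Allen-Zhu, 2018), with norm penalties as in Ekeland's variational principle. Put $\mathcal B=\mathcal X\cap\mathbb B(x^{(0)},R)$, $R_k=2^{-k}R/4$ and $h_0=h_S$. While $R_k>\alpha$, set
$$h_{k+1}=h_k+\alpha\|\cdot-x^{(k)}\|,$$
and obtain $x^{(k+1)}$ by applying Lemma 6.2 to $h_{k+1}$ on $\mathcal X\cap\mathbb B(x^{(k)},R_k)$. These sets lie in $\mathcal B$ because $\sum_kR_k\le R/2$. There are $O(\log n)$ rounds, so $\chi_0=\widetilde O(\chi)$ and the penalties are $\widetilde O(1)$-Lipschitz.

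We claim that $h_k(x^{(k)})\le\min_{\mathcal B}h_k+\alpha R_k$. This holds for $k=0$. If it holds for $k$ and $z$ minimizes $h_{k+1}$ on $\mathcal B$, then
$$h_k(z)+\alpha\|z-x^{(k)}\|\le h_k(x^{(k)})\le h_k(z)+\alpha R_k.$$
So $z$ lies in the ball searched in round $k$. Since $\alpha<R_k\le d^{-1/2}$, that round has error $\widetilde O(\chi\sqrt dR_k+\chi^2d^{3/2})\le\alpha R_{k+1}$. This proves the claim.

Output the final point $x=x^{(k)}$, for which $R_k\le\alpha$. The total penalty is $k\alpha$-Lipschitz. By the claim, no feasible move of length $R_k$ decreases $h_S$ by more than $(k+1)\alpha R_k$.

Let $p=\Pi_{\mathcal X}(x-\nabla h_S(x)/2)$. Either $\|p-x\|<R_k\le\alpha$, or (5) with $\tilde g=\nabla h_S(x)$ and $\lambda=R_k$ gives $2\|p-x\|\le(k+1)\alpha+R_k/2$. In both cases,
$$\|\mathcal G_S(x)\|\le L(k+2)\alpha=\widetilde O(d^{5/6}\chi).\qquad∎$$

## 8 Discussion

We have shown that private bilevel optimization admits an exponent above $1/2$ in polynomial time, with first-order queries and no dependence on $d_y$. We do not claim that the rates are optimal. The best lower bound we know is the single-level bound of order $\sqrt{d_x}/\epsilon n$.

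The main open question is whether $(\sqrt{d_x}/\epsilon n)^{2/3}$ is achievable for every $d_y$ under Assumption 2.1 alone. In our analysis, the gain $\eta$ is limited both by the size of the tilt in (8) and by the noise terms in (14). Improving this analysis would require relaxing both constraints.

Our dependence on $\kappa$ is worse than in earlier work, and Algorithm 1 uses many lower-level solves per step. We have not optimized either. Mini-batch versions and population guarantees are also left open.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
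- K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
- Z. Chen, Y. Wang. Locally differentially private decentralized stochastic bilevel optimization with guaranteed convergence accuracy. ICML, 2024.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv, 2018.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
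- P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
- G. Kornowski. Differentially private bilevel optimization. arXiv:2409.19800, 2024; ALT, 2026.
- J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
- A. Lowy, D. Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. NeurIPS, 2025; arXiv:2506.12994.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024; arXiv:2402.11173.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
- R. Vershynin. *High-Dimensional Probability*. 2018.
- D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
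- Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.
- R. Zhang et al. Improved rates of differentially private nonconvex-strongly-concave minimax optimization. arXiv:2503.18317, 2025.

## Appendix A: Differential privacy preliminaries

We use the following standard facts (Dwork and Roth, 2014).

- **Composition.** Privacy parameters add under adaptive composition. Moreover, $Q$ adaptive $(\epsilon_0,\delta/(2Q))$-DP mechanisms are jointly $(\epsilon,\delta)$-DP for some $\epsilon_0=\Theta(\epsilon/\sqrt{Q\log(2/\delta)})$.
- **Gaussian mechanism.** A statistic with Euclidean sensitivity $s$ becomes $(\epsilon,\delta)$-DP after adding $\mathcal N(0,\sigma^2I)$, for some $\sigma=O(s\sqrt{\log(2/\delta)}/\epsilon)$.
- **Exponential mechanism.** Sample $z\in\mathcal Z$ with probability proportional to $e^{-\lambda A(z)}$. With probability at least $1-\gamma$, we have $A(z)\le\min A+\lambda^{-1}\log(|\mathcal Z|/\gamma)$. Changing $A$ uniformly by at most $\Gamma$ changes each probability by a factor of at most $e^{2\lambda\Gamma}$.

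We also need a form of Gaussian composition in which the sensitivities are random.

**Lemma A.1.** Consider a transcript with boundedly many rounds, whose stopping rule depends only on the transcript. Round $k$ reveals data-independent randomness, followed by a sample from $\mathcal N(m_k(S),\sigma_k^2I)$. The mean may depend on everything revealed so far, and $\sigma_k$ is fixed. Let $D_k=m_k(S')-m_k(S)$. Suppose that for every ordered pair of neighbors, with probability at least $1-\delta/2$ under $S$,
$$W:=\sum_k\frac{\|D_k\|^2}{\sigma_k^2}\le W_*:=\frac{\epsilon^2}{8\log(2/\delta)}.$$
Then the transcript is $(\epsilon,\delta)$-DP.

*Proof.* Let $\nu_k$ be the noise under $S$. The log-likelihood ratio of the transcript is $W/2+Z$, where $Z=-\sum_k\langle\nu_k,D_k\rangle/\sigma_k^2$. Since $D_k$ is determined before $\nu_k$, we have $\mathbb E\,e^{\lambda Z-\lambda^2W/2}=1$ for every $\lambda$. Markov's inequality with $\lambda=\epsilon/(2W_*)$ gives
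$$\Pr[Z>\epsilon/2,\ W\le W_*]\le e^{-\epsilon^2/(8W_*)}=\delta/2.$$
As $W_*\le\epsilon$, the log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$. This implies $(\epsilon,\delta)$-DP. ∎

## Appendix B: Auxiliary lemmas

**Lemma B.1** (Pinelis, 1994, Theorem 3.5). Let $X_1,\dots,X_M$ be martingale differences in a Hilbert space with $\|X_k\|\le B$. With probability at least $1-2e^{-\iota}$,
$$\max_{k\le M}\Big\|\sum_{i\le k}X_i\Big\|\le B\sqrt{2M\iota}.$$

**Lemma B.2.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$.

1. (Flaxman et al., 2005.) If $\varphi$ is continuously differentiable near $\mathbb B(x,r)$, then $\mathbb E\big[\frac d{2r}(\varphi(x+ru)-\varphi(x-ru))u\big]$ is the average of $\nabla\varphi$ over $\mathbb B(x,r)$.
2. (Vershynin, 2018, Theorem 5.1.4.) If $\varphi$ is odd and $\lambda$-Lipschitz on the sphere and $\iota\ge1$, then $|\varphi(u)|\le C\lambda\sqrt{\iota/d}$ with probability at least $1-2e^{-\iota}$, for an absolute constant $C$.
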